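# Computing the robust capacity of a channel under simplex, ball or box uncertainty: an accelerated algorithm without a positivity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the worst-case capacity of a discrete memoryless channel with $N$ inputs and $M$ outputs. The channel law matrix depends affinely on $S$ parameters, which range over a simplex or a product of Euclidean balls, such as a ball or a box. The algorithm of Postek and Ben-Tal reaches accuracy $\epsilon$ in a number of operations proportional to $NMS/\epsilon$, with a factor that depends on a positive lower bound on the transition probabilities. We give a deterministic algorithm that needs no such lower bound and uses $\tilde{\mathcal O}(NMS/\sqrt\epsilon+N(M+S)/\epsilon)$ operations of exact real arithmetic. If $N,M\ge\epsilon^{-1/2}$, we show that $\tilde{\mathcal O}(NMS/\sqrt\epsilon)$ operations suffice. In this range, the $\mathcal O(1/T)$ rate thus improves to $\tilde{\mathcal O}(1/T^2)$. The first bound also holds under a strictly feasible average cost constraint.

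## 1 Introduction

A discrete memoryless channel is specified by a row-stochastic matrix $Q\in\mathbb R^{N\times M}$. By the theorem of Shannon [17], its capacity is the maximum over input distributions $p$ of
$$
I(p,Q)=\sum_{n=1}^N\sum_{m=1}^M p_nQ_{nm}\log\frac{Q_{nm}}{(Q^\top p)_m}.
$$
The Arimoto–Blahut algorithm [2, 3] finds this maximum within $\epsilon$ in $\mathcal O(NM\log N/\epsilon)$ operations. Later first-order methods are given in [7, 19].

If the matrix is only known to lie in a family $\{Q(\xi):\xi\in\mathcal B\}$, the relevant quantity is the compound, or robust, capacity (see [11]):
$$
\max_{p\in\Delta_N}\ \min_{\xi\in\mathcal B}\ I(p,Q(\xi)),\qquad Q(\xi)=Q^0+\sum_{s=1}^S\xi_sQ^s. \tag{R-CC}
$$
The closest earlier work is that of Postek and Ben-Tal [15]. They solve (R-CC) by the prox-method of [13], with explicit steps for a box, a Euclidean ball and a simplex. Their convergence result assumes that all transition probabilities exceed some $\tau>0$. It gives $\mathcal O(1/\epsilon)$ iterations of cost $\mathcal O(NMS)$. The hidden factor contains Lipschitz constants that are bounded in terms of $1/\tau\ge M$, and for the box it also contains a radius that grows with $S$. We know of no later improvement of this bound for (R-CC).

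Problem (R-CC) can be written as the minimization of a maximum of $N$ convex functions. If these have Lipschitz gradients, $\mathcal O(\epsilon^{-1/2})$ evaluations of their Jacobian suffice [14, Section 2.3]. The resulting subproblems can be treated by sliding [9, 10, 23] or by interior point methods [12], and randomized methods are also available [4]. In our problem, however, the Lipschitz constant can be of order $1/\tau$ or larger. Perturbing a general channel within the target accuracy only secures $\tau\lesssim\epsilon/M$, which cancels the gain. Nor can one appeal to smoothness relative to the entropy, since in high dimension this class admits no deterministic black-box acceleration [1]. Interior point methods applied to the whole problem depend logarithmically on $1/\epsilon$, but their general bounds are superlinear in the size of the data.

We avoid these obstacles by leaving the black-box model. Each of the $NM$ terms of the objective is linearized separately, on its own schedule. For a simplex or a product of Euclidean balls, with no positivity assumption, our contributions are the following:

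- we solve (R-CC) in $\tilde{\mathcal O}(NMS/\sqrt\epsilon+N(M+S)/\epsilon)$ operations; up to logarithms, this is smaller than $NMS/\epsilon$ by the factor $\min\{M,S,\epsilon^{-1/2}\}$;
- for $N,M\ge\epsilon^{-1/2}$ and every $S\ge1$, we reduce the count to $\tilde{\mathcal O}(NMS/\sqrt\epsilon)$;
- we extend the first bound to a strictly feasible average cost constraint, with no dependence on the size of the costs.

Several ingredients are borrowed. Viewing acceleration as prediction by a player who chooses the linearizations comes from [6, 21]. We use optimistic mirror steps [16], a second proximal center as in gradient sliding [9], and an additive floor on weights as in [8]. Weighting a distance-generating function by the opponent's strategy is due to Sherman [18]. Monotone sums are maintained lazily in packing algorithms [22]. The new ingredients are the entrywise update rule with its error bound (Lemma 1) and the stability argument of Proposition 2.

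Section 2 states the results and develops the update rule. Section 3 presents the algorithm and its extensions. The longer proofs are in Appendix A.

**Notation.** $\Delta_N$ is the probability simplex and $Q_n$ is the $n$-th row of $Q$. Inequalities between arrays are entrywise. For nonnegative vectors or scalars,
$$
D(v\|w)=\sum_j\Big(v_j\log\frac{v_j}{w_j}-v_j+w_j\Big),\qquad H(v,w)=\sum_j(\sqrt{v_j}-\sqrt{w_j})^2 .
$$
Both functions are jointly convex and positively homogeneous, hence subadditive, and $H\le D$. An operation is an exact arithmetic operation, a comparison, or an evaluation of $\exp$, $\log$ or a square root. The symbol $\tilde{\mathcal O}$ hides fixed powers of $\log(NMS/\epsilon)$.

## 2 The uncertain channel capacity problem

### 2.1 Setup and main results

Let $N,M\ge2$, $S\ge1$ and $0<\epsilon\le1/2$.

**Assumption 1.** The matrix $Q(\xi)$ is row-stochastic for every $\xi\in\mathcal B$, and one of the following holds:

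- **(S)** $\mathcal B=\Delta_S$;
- **(B)** the coordinates of $\xi$ are split into blocks $\xi_{(j)}$, and $\mathcal B=\{\xi:\|\xi_{(j)}\|_2\le1\ \forall j\}$.

In case (B), one block gives the ball and $S$ blocks give the box. With the cost constraint in mind, we allow a linear term $c\in\mathbb R^N$ and put
$$
\phi(\xi,p)=I(p,Q(\xi))+c^\top p,\qquad \operatorname{gap}(\xi,p)=\max_{p'\in\Delta_N}\phi(\xi,p')-\min_{\xi'\in\mathcal B}\phi(\xi',p).
$$
If the gap is at most $\epsilon$, then both $\xi$ and $p$ are $\epsilon$-optimal, and $\phi(\xi,p)$ is within $\epsilon$ of the max-min value.

**Theorem 1.** *Under Assumption 1, for every $c$, a deterministic algorithm finds a pair in $\mathcal B\times\Delta_N$ with gap at most $\epsilon$ in*
$$
\mathcal O\left(\frac{NMS}{\sqrt\epsilon}\log^3\frac{NMS}{\epsilon}+\frac{N(M+S)}{\epsilon}\log^4\frac{NMS}{\epsilon}\right)
$$
*operations. The implied constant is absolute.*

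**Theorem 2.** *Under Assumption 1, if $c=0$ and $N,M\ge\epsilon^{-1/2}$, such a pair can be found deterministically in $\tilde{\mathcal O}(NMS/\sqrt\epsilon)$ operations.*

We begin with some normalizations. Replace $Q(\xi)$ by $(1-\delta)Q(\xi)+\delta/M$, where $\delta=(\epsilon/(12M))^2$. Mixing a distribution with the uniform one in this way raises its entropy by an amount between $0$ and
$$
\delta\log M-\delta\log\delta-(1-\delta)\log(1-\delta)\le\epsilon/4 .
$$
Hence $I$ changes by at most $\epsilon/4$. From now on we assume $Q(\xi)\ge\tau:=\delta/M$ and aim at gap $\epsilon/2$. The operation count will depend on $\tau$ only through $\log(1/\tau)$.

We shift $c$ so that $\max_nc_n=1$, which leaves the gap unchanged. In case (S) we add $Q^0$ to each $Q^s$ and set $Q^0=0$, so that each $Q^s$ is a channel. In case (B) we delete blocks on which $Q$ does not depend.

### 2.2 Parameters and averages

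Let $\gamma$ be a sufficiently small absolute constant with $1/\gamma$ an integer. The letter $C$ denotes absolute constants **that do not depend on $\gamma$**, so $C\gamma$ can be made as small as needed. Put
$$
J=\frac{L}{\gamma^3},\qquad k=LJ\lceil\epsilon^{-1/2}\rceil,\qquad K=k^2,\qquad \vartheta=\frac1k,\qquad \eta=\frac{\gamma}{LJ},\qquad \varsigma=\frac{\tau}{NK},
$$
where $L$ is the least integer with $L\ge1/\gamma$ and $L\ge\log(4NSK/\tau)$. Then $L=\mathcal O(\log(NMS/\epsilon))$ and
$$
\vartheta L\le\frac1J=\frac{\eta L}{\gamma}\le\gamma^4,\qquad \eta L^2=\gamma^4,\qquad \frac{2L}\gamma\le J\le K .
$$

The algorithm runs for $K$ iterations, grouped into *epochs* of $k$ consecutive iterations. Every sequence of iterates is extended by $F^i=F^0$ for $i\le0$. Let $\hat F^t$ be the mean of $F^i$ over the epoch preceding that of $t$, so that $\hat F^t=F^0$ in the first epoch. Define the following average over past indices $i$:
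$$
\operatorname{Av}_tF^i=(1-\vartheta/4)F^{t-1}+(\vartheta/4)\hat F^t .
$$
In $\sum_{t\le T}\operatorname{Av}_tF^i$, each index $1\le i<T$ has total weight at most $1$, and the indices $i\le0$ together have weight at most $5/4$. Thus, for nonnegative $F$,
$$
\sum_{t=1}^T(\operatorname{Av}_tF^i-F^t)\le2F^0-F^T. \tag{1}
$$
We also use the three-point inequality [5]. If a positive vector $x^t$ minimizes $\langle h,x\rangle+\operatorname{Av}_tD(x\|w^i)$ over a convex set, then every $x$ in that set satisfies
$$
\langle h,x^t-x\rangle\le\operatorname{Av}_tD(x\|w^i)-D(x\|x^t)-\operatorname{Av}_tD(x^t\|w^i). \tag{2}
$$

### 2.3 Linear minorants and their updates

For $y=(\xi,q)$ with $\xi\in\mathcal B$ and $q\in\mathbb R^M$ positive, let $f_n(y)=c_n+D(Q_n(\xi)\|q)$. For $p\in\Delta_N$ we have the classical identity
$$
\langle p,f(y)\rangle=\phi(\xi,p)+D(Q(\xi)^\top p\,\|\,q). \tag{3}
$$
For positive scalars,
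$$
D(w\|q)=w\log R-q(R-1)+D(w\|Rq). \tag{4}
$$
Hence every positive matrix $R^t$ gives affine minorants
$$
\ell^t_n(y)=c_n+\sum_m\big[Q_{nm}(\xi)\log R^t_{nm}-q_m(R^t_{nm}-1)\big]\le f_n(y).
$$
Once their coefficients are stored, all $N$ minorants can be evaluated in $\mathcal O(N(M+S))$ operations. Changing one entry of $R^t$ costs $\mathcal O(S)$. We want to change each entry only $\mathcal O(kL)$ times in $k^2$ iterations.

Let $y^t=(\xi^t,q^t)$ be any sequence in which $\xi^0$ is the center of $\mathcal B$. Put
$$
A^t=\sum_{i=1-J}^tQ(\xi^i),\qquad Y^t=\sum_{i=1-J}^tq^i,\qquad \bar y^t=(\bar\xi^t,\bar q^t)=\frac1{J+t}\sum_{i=1-J}^ty^i .
$$
Maintaining $A^t$ is too expensive. Instead we keep a matrix $\tilde A^t$ with $\tilde A^t\le A^t\le e^\vartheta\tilde A^t$.

**Update rule.** The entry $R^t_{nm}$ keeps its previous value unless one of the following holds:

1. iteration $t$ opens an epoch;
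2. the previous value was *fast*, in the sense defined below;
3. $\tilde A^{t-1}_{nm}Y^{t-1}_m\ge e^\vartheta A^{t_0}_{nm}Y^{t_0}_m$, where $t_0+1$ is the iteration at which the entry was last recomputed.

In these cases it is recomputed. Write $A=A^{t-1}_{nm}$, $Y=Y^{t-1}_m$ and $v^i=(Q_{nm}(\xi^i)/A,\ q^i_m/Y)$. For a positive $v\in\mathbb R^2$, let $|v|=v_1+v_2$ and $\alpha(v)=(v_1-v_2)/|v|$. Set
$$
R^t_{nm}=\begin{cases}\dfrac AY\cdot\dfrac{1+v_1^{t-1}}{1+v_2^{t-1}}&\text{if }|v^{t-1}|>\vartheta\quad\text{(a fast value)},\\[3mm] \dfrac AY\exp\big(15\vartheta\,\alpha(\hat v^t)\big)&\text{otherwise (a slow value)}.\end{cases}
$$
Thus a slow value is shifted in the direction in which the previous epoch would move the ratio $A/Y$.

If a slow value is kept at iteration $t$, then $A^{t-1}_{nm}Y_m^{t-1}\le e^{2\vartheta}A^{t_0}_{nm}Y^{t_0}_m$. Both factors increase with time. For a fast value we have $v_1^{t-1},v_2^{t-1}\le1$. At every iteration, therefore,
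$$
\tfrac12\le R^t_{nm}Y^{t-1}_m/A^{t-1}_{nm}\le2. \tag{5}
$$

The next lemma bounds the total error of the minorants by squared movements of the iterates. Define
$$
\zeta^t_n=\sum_mR^t_{nm}\big[\operatorname{Av}_tH(q^t_m,q^i_m)+\vartheta^2q^t_m\big].
$$

**Lemma 1.** *Suppose that $Q(\xi^t)\le A^{t-1}$ and $q^t\le Y^{t-1}$ for $1\le t\le T$. Then, for every $n$,*
$$
(J+T)f_n(\bar y^T)\le Jf_n(y^0)+\sum_{t=1}^T\Big\{\ell^t_n(y^t)+C\big[\operatorname{Av}_tH(Q_n(\xi^t),Q_n(\xi^i))+\zeta^t_n+\vartheta^2\big]\Big\}.
$$

**Proof.** See Appendix A.1. ∎

**Lemma 2.** *Suppose that $\tau\le q^t_m\le K$ for all $t\le K$ and all $m$. Then $\tilde A^t$, $R^t$ and the coefficients of $\ell^t$ can be maintained for $K$ iterations in $\mathcal O(NMSkL+(NM+S)K)$ operations.*

**Proof.** See Appendix A.2. ∎

## 3 A proximal algorithm for solving (R-CC)

### 3.1 Introduction

At iteration $t$ we make one proximal step in the bilinear game $\langle p,\ell^t(y)\rangle$. The input weights $p^t$ will be positive, with $\|p^t\|_1\le1$. The gradient with respect to $\xi$ is
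$$
G^t_s=\sum_{n,m}p^t_nQ^s_{nm}\log R^t_{nm}.
$$
We first describe the step in $\xi$. It uses an auxiliary sequence with $z^0=0$. It returns $\xi^t$ and a correction $d^t\in\mathbb R^N$ to the payoffs of the inputs. In each case we also define a measure of movement $\kappa_n(\xi,\xi')$, and we write $\kappa^t_n=\operatorname{Av}_t\kappa_n(\xi^t,\xi^i)$.

**Case (S).** Let $\kappa_n(\xi,\xi')=H(\xi,\xi')$, and set
$$
z^t=\operatorname{Av}_tz^i-\eta G^t,\qquad \xi^t_s=\frac{\exp z^t_s}{\sum_{s'}\exp z^t_{s'}},\qquad d^t=0. \tag{6}
$$

**Case (B).** Let $Q^{(j)}_{nm}$ be the vector of coefficients of block $j$ in $Q_{nm}(\xi)$. Since $Q(\xi)\ge0$ on $\mathcal B$, we can write
$$
Q_{nm}(\xi)=Z_{nm}+\sum_j\Big(\|Q^{(j)}_{nm}\|_2+\langle Q^{(j)}_{nm},\xi_{(j)}\rangle\Big),\qquad Z_{nm}\ge0. \tag{7}
$$
Consequently the numbers $\beta_{nj}=\sum_m\|Q^{(j)}_{nm}\|_2$ satisfy $\sum_j\beta_{nj}\le1$. Lift each block to the unit sphere by $\tilde\xi_{(j)}=\big(\xi_{(j)},(1-\|\xi_{(j)}\|_2^2)^{1/2}\big)$, and let
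$$
\omega_n(\xi)=-\sum_j\beta_{nj}\sqrt{1-\|\xi_{(j)}\|_2^2},\qquad \kappa_n(\xi,\xi')=\frac12\sum_j\beta_{nj}\|\tilde\xi_{(j)}-\tilde\xi'_{(j)}\|_2^2 .
$$
The distance-generating function at iteration $t$ is $\sum_np^t_n\omega_n$, and the step is
$$
\begin{gathered}
z^t=\operatorname{Av}_tz^i-\frac\gamma8G^t,\qquad \xi^t_{(j)}=\frac{z^t_{(j)}}{\sqrt{(\sum_np^t_n\beta_{nj})^2+\|z^t_{(j)}\|_2^2}},\\
d^t_n=\frac1\gamma\Big[\kappa^t_n-8\operatorname{Av}_t\big(\omega_n(\xi^t)-\omega_n(\xi^i)\big)\Big].
\end{gathered}\tag{8}
$$

**Lemma 3.** *Let $G^1,\dots,G^T$ be arbitrary vectors, subject to $\|G^t\|_\infty\le2L$ in case (S). Then, for all $t\le T$, all $n$ and all $\xi,\xi'\in\mathcal B$:*

*(a) $Q(\xi^t)\le(3/J)A^{t-1}$;*

*(b) $H(Q_n(\xi),Q_n(\xi'))\le\kappa_n(\xi,\xi')\le2$ and $(d^t_n)^2\le C\gamma^{-2}\kappa^t_n$;*

*(c)*
$$
\sum_{t=1}^T\Big[\langle G^t,\xi^t-\xi\rangle+\langle p^t,d^t\rangle-d^t_n+\frac{\langle p^t,\kappa^t\rangle+\kappa^t_n}\gamma\Big]\le\frac{CL}\eta+\frac C\gamma\sum_{t=1}^T\operatorname{Av}_tH(p^t,p^i).
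$$

**Proof.** See Appendix A.3. ∎

### 3.2 The algorithm and its convergence

Let $p^0=u^0$ be uniform, let $\xi^0$ be the center of $\mathcal B$, and let $q^0=Q(\xi^0)^\top p^0$. For $t=1,\dots,K$, do the following.

1. Obtain $R^t$ and $\ell^t$ from the update rule.
2. Set
$$
\tilde p_n=\exp\big(\operatorname{Av}_t\log u^i_n+\eta\,\ell^t_n(y^{t-1})\big),\qquad p^t=\tilde p/\max\{1,\|\tilde p\|_1\}.
$$
3. Set $\rho^t=(R^t)^\top p^t$ and
$$
q^t_m=\max\Big\{\tau,\ \exp\big(\operatorname{Av}_t\log q^i_m+\eta(\rho^t_m-\|p^t\|_1)\big)\Big\}.
$$
4. Compute $\xi^t$ and $d^t$ from (6) or (8).
5. Set
$$
r^t=\ell^t(y^t)-\ell^t(y^{t-1})+\zeta^t/\gamma+d^t,\qquad u^t_n=p^t_n\exp(\eta r^t_n)+\varsigma .
$$

The output is $(\bar\xi^K,\bar p^K)$, where $\bar p^T=\sum_{t=1}^Tp^t\big/\sum_{t=1}^T\|p^t\|_1$.

The main difficulty is that $\rho^t$, which enters the gradient in $q$, has no useful a priori bound. We therefore first analyze the algorithm under the condition
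$$
\eta\|\rho^t\|_\infty\le\gamma^2\quad\text{and}\quad\|q^{t-1}\|_1\le L/\gamma\qquad\text{for }1\le t\le T, \tag{$\mathrm C_T$}
$$
and then show that this condition always holds.

**Proposition 1.** *Suppose that $(\mathrm C_T)$ holds, where $1\le T\le K$. For every $n$ and every $y=(\xi,q)\in\mathcal B\times\Delta_M$ with $q\ge\tau$,*
$$
(J+T)f_n(\bar y^T)+\frac1\eta D(q\|q^T)\le\sum_{t=1}^T\langle p^t,f(y)\rangle+\frac{CL}\eta. \tag{9}
$$
*Consequently $\|q^T\|_1\le L/\gamma$, and*
$$
\max_{p}\phi(\bar\xi^T,p)-\max\Big\{0,\min_\xi\phi(\xi,\bar p^T)\Big\}\le\frac{CL}{\eta T}. \tag{10}
$$

**Proof.** See Appendix A.4. ∎

**Proposition 2.** *Condition $(\mathrm C_K)$ holds.*

**Proof.** See Appendix A.5. ∎

The idea behind Proposition 2 is that $\rho^t_m$ can only rise slowly. A large value would have been preceded by $J$ comparably large ones. These would have raised $\log q_m$ by more than its total range. This is why $q^t$ is not normalized and $p^t$ is only ever scaled down.

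**Proof of Theorem 1.** By Proposition 2, (10) holds with $T=K$. Its right-hand side is at most $C\epsilon/(\gamma J)\le\epsilon/2$. Since $\max_p\phi(\bar\xi^K,p)\ge\max_nc_n=1$, the minimum in (10) is positive. Thus the gap is at most $\epsilon/2$.

Steps 2–5 take $\mathcal O(N(M+S))$ operations per iteration. Indeed, the averages they use can be computed from the previous iterates and the epoch means of $\log u$, $\log q$, $q$, $\sqrt q$, $z$ and $\tilde\xi$. Lemma 2 accounts for Step 1. Finally, $kL=\mathcal O(L^3/\sqrt\epsilon)$ and $K=\mathcal O(L^4/\epsilon)$. ∎

### 3.3 Large alphabets

If $S,M\ge\epsilon^{-1/2}$, the first term in Theorem 1 dominates, up to logarithms. For smaller $S$ we use a cutting plane method in $\xi$, and apply Lemma 1 to the maximization over $p$.

**Proposition 3.** *Under Assumption 1, a pair with gap at most $\epsilon$ for (R-CC) can be found deterministically in*
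$$
\tilde{\mathcal O}\big(NMS/\sqrt\epsilon+(N+M)S/\epsilon+NMS^2+S^4\big)
$$
*operations.*

**Proof.** See Appendix A.6. ∎

**Proof of Theorem 2.** If $S\ge\epsilon^{-1/2}$, use Theorem 1. Otherwise $S\le\epsilon^{-1/2}\le\min\{N,M\}$, and each term in Proposition 3 is $\mathcal O(NMS/\sqrt\epsilon)$. ∎

### 3.4 Average cost constraint

As in [15, 19], we may require $a^\top p\le b$, where $a_n$ is the cost of input $n$.

**Corollary 1.** *Suppose that Assumption 1 holds and $\min_na_n<b$. Then a feasible $\epsilon$-optimal input distribution, and the constrained robust capacity within $\epsilon$, can be computed in $\tilde{\mathcal O}(NMS/\sqrt\epsilon+N(M+S)/\epsilon)$ operations.*

**Proof.** Here $Q$ denotes the original family. Put $\epsilon'=\epsilon/3$, $s(p)=b-a^\top p$ and $s_{\max}=b-\min_na_n$. Let
$$
\Phi(p)=\min_\xi I(p,Q(\xi)),\qquad g(\lambda)=\max_{p\in\Delta_N}[\Phi(p)+\lambda s(p)].
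$$
The function $\Phi$ is concave. For $\lambda\ge0$, the value $g(\lambda)$ is at least the constrained capacity $\Phi^*$. Theorem 1 gives $g(\lambda)$ within $\epsilon'$, together with $p_\lambda$ such that $\Phi(p_\lambda)+\lambda s(p_\lambda)\ge g(\lambda)-\epsilon'$.

If $s(p_0)\ge0$, we are done. Otherwise let $\Lambda=(1+\log N)/s_{\max}$; a similar bound on the multiplier appears in [15]. Since $g(\Lambda)\ge1+\log N$ and $\Phi\le\log N$, we have $s(p_\Lambda)>0$.

Bisection finds, in logarithmically many steps, multipliers $\lambda_-<\lambda_+\le\lambda_-+\epsilon'/s_{\max}$ with $s(p_{\lambda_-})<0\le s(p_{\lambda_+})$. Choose $\theta\in[0,1]$ so that $p=\theta p_{\lambda_-}+(1-\theta)p_{\lambda_+}$ has $s(p)=0$. Then
$$
\Phi^*\le\theta g(\lambda_-)+(1-\theta)g(\lambda_+)\le\Phi(p)+\epsilon'+(1-\theta)s(p_{\lambda_+})(\lambda_+-\lambda_-)\le\Phi(p)+2\epsilon'.
$$
Since $\Phi(p)\le\Phi^*$, both claims follow. ∎

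## 4 Summary

For uncertainty over a simplex or a product of Euclidean balls, we have removed the positivity assumption of [15] and reduced the factor multiplying $NMS$ from $1/\epsilon$ to $\tilde{\mathcal O}(1/\sqrt\epsilon)$. When $N,M\ge\epsilon^{-1/2}$ and there is no cost constraint, this is the whole cost. For smaller alphabets, a term of order $N(M+S)/\epsilon$ remains.

These are worst-case bounds in exact arithmetic. We have not optimized the constants or the logarithmic factors, and we make no claim about optimality or numerical performance.

## A Proofs

### A.1 Lemma 1

Fix an entry $(n,m)$ and drop its indices. Split $\{1,\dots,T\}$ into runs, each starting at a recomputation of this entry. Consider a run $t_0<t\le t_1$, on which the entry has value $R$. Let $A=A^{t_0}$, $Y=Y^{t_0}$ and $v^i$ be as in the update rule. The run lies within one epoch, so $\hat v=\hat v^t$ is constant on it.

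For $t_0\le t'\le t_1$, identity (4) gives
$$
\begin{aligned}
E(t')&:=D(A^{t'}\|Y^{t'})-D(A\|Y)-\sum_{t_0<t\le t'}\big[Q_{nm}(\xi^t)\log R-q^t_m(R-1)\big]\\
&=D(A^{t'}\|RY^{t'})-D(A\|RY).
\end{aligned}
$$
We claim that
$$
E(t_1)\le CA\sum_{t_0<t\le t_1}\big[H(v^t,v^{t-1})+\vartheta H(v^t,\hat v)+\vartheta^2|v^t|\big]. \tag{11}
$$

Let us first deduce the lemma. By convexity, the first two terms in the bracket add up to at most $4\operatorname{Av}_tH(v^t,v^i)$. Since $A/Y\le2R$,
$$
AH(v^t,v^i)\le H(Q_{nm}(\xi^t),Q_{nm}(\xi^i))+2RH(q^t_m,q^i_m),\qquad A|v^t|\le Q_{nm}(\xi^t)+2Rq^t_m .
$$
Sum (11) over the runs and over $m$. Homogeneity gives $D(A^t_n\|Y^t)=(J+t)(f_n(\bar y^t)-c_n)$, and the lemma follows.

To prove (11), note that $D(w\|Rq)=w\chi(\log(w/(Rq)))$, where $\chi(x)=x-1+e^{-x}$.

*Fast value.* The run is a single iteration $t$, and all coordinates of $v^t$ and $v^{t-1}$ are at most $1$. The number
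$$
x=\log\frac{A^t}{RY^t}=\log\frac{1+v^t_1}{1+v^{t-1}_1}-\log\frac{1+v^t_2}{1+v^{t-1}_2}
$$
is bounded, and $x^2\le2\|v^t-v^{t-1}\|_2^2\le8H(v^t,v^{t-1})$. Hence $E(t)\le2A\chi(x)\le CAH(v^t,v^{t-1})$.

*Slow value.* We have $|v^{t_0}|\le\vartheta$. Since $A^{t_1-1}Y^{t_1-1}\le e^{2\vartheta}AY$, we also have
$$
\sum_{t_0<t<t_1}|v^t|\le e^{2\vartheta}-1\le3\vartheta .
$$
Let $t_2=t_1$ if $|v^{t_1}|\le12\vartheta$, and $t_2=t_1-1$ otherwise. With sums taken over $t_0<t\le t_2$, put
$$
\sigma=\sum|v^t|\le15\vartheta,\qquad x=\sum|v^t|\alpha(v^t),\qquad \hat x=15\vartheta\,\alpha(\hat v).
$$
Then $A^{t_2}=A(1+\mathcal O(\sigma))$, and
$$
\log\frac A{RY}=-\hat x,\qquad\log\frac{A^{t_2}}{RY^{t_2}}=x-\hat x+\mathcal O(\sigma^2).
$$
Using $\chi'(s)=s+\mathcal O(s^2)$ and $|x|\le\sigma$, we obtain
$$
E(t_2)\le A\big[x^2/2-x\hat x+C\sigma\vartheta^2\big].
$$
By Cauchy–Schwarz, $x^2\le15\vartheta\sum|v^t|\alpha(v^t)^2$. Completing the square gives
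$$
x^2/2-x\hat x\le\frac{15\vartheta}2\sum|v^t|\big(\alpha(v^t)-\alpha(\hat v)\big)^2 .
$$
Write $(\sqrt{v_1},\sqrt{v_2})=\sqrt{|v|}(\cos\varphi,\sin\varphi)$, and similarly for $\hat v$. Then $\alpha(v)=\cos2\varphi$, and
$$
|v|\big(\alpha(v)-\alpha(\hat v)\big)^2\le4|v|\sin^2(\varphi-\hat\varphi)\le4H(v,\hat v).
$$
The last step holds because $\sqrt{|v|}\,|\sin(\varphi-\hat\varphi)|$ is the distance from $\sqrt v$ to the line spanned by $\sqrt{\hat v}$. This proves (11) with $t_2$ in place of $t_1$.

It remains to treat the last iteration when $s:=|v^{t_1}|>12\vartheta$. The hypothesis of the lemma gives $s\le3$. Moreover, $|\log(A^{t_1}/(RY^{t_1}))|\le18\vartheta+s\le3s$. Therefore
$$
E(t_1)-E(t_2)\le D(A^{t_1}\|RY^{t_1})\le CAs .
$$
Since $|v^{t_1-1}|\le3\vartheta\le s/4$, the triangle inequality gives $H(v^{t_1},v^{t_1-1})\ge s/4$. This completes the proof of (11). ∎

### A.2 Lemma 2

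Store $X^t=\sum_{i=1-J}^t\xi^i$, $Y^t$ and the epoch means of $\xi$ and $q$. Any single entry of $A^{t-1}$, $Q(\xi^{t-1})$ or $Q(\hat\xi^t)$ then costs $\mathcal O(S)$, and so does a recomputation. Testing the update rule costs $\mathcal O(NM)$ per iteration.

*Number of recomputations.* The quantity $\log(A^t_{nm}Y^t_m)$ is increasing, and its total increase is at most $CL$. Condition 1 of the rule applies $k$ times. Whenever condition 3 applies, this quantity has grown by at least $\vartheta$ since the last recomputation. A fast value at $t\ge2$ means that in iteration $t-1$ it grew by
$$
-\log(1-v^{t-1}_1)-\log(1-v^{t-1}_2)>\vartheta .
$$
Hence each entry is recomputed $\mathcal O(kL)$ times.

*Maintaining $\tilde A^t$ in case (S).* We have $A^t=\sum_sX^t_sQ^s$ with $Q^s\ge0$. Define $\tilde A^t$ by the same formula, using stored copies of the $X^t_s$. Refresh a copy when $X^t_s$ exceeds it by a factor greater than $e^\vartheta$. Each $X_s^t$ increases within $[J/S,J+K]$, so it is refreshed $\mathcal O(kL)$ times. A refresh costs $\mathcal O(NM)$.

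*Maintaining $\tilde A^t$ in case (B).* For block $j$, the vector $\mathbf x^t=(J+t,X^t_{(j)})$ lies in the interior of the Lorentz cone $\mathcal L=\{(s,x):s\ge\|x\|_2\}$. Its increments lie in $\mathcal L$. By (7), $A^t_{nm}$ is the sum of $(J+t)Z_{nm}$ and one linear function of $\mathbf x^t$ for each block. These linear functions are nonnegative on $\mathcal L$.

Treat the scalar $J+t$ in the first term as in case (S). For each block, use a stored copy $\mathbf x'$, and refresh it when $e^\vartheta\mathbf x'-\mathbf x^t\notin\mathcal L$. This ensures $\tilde A^t\le A^t\le e^\vartheta\tilde A^t$.

Let $\det(s,x)=s^2-\|x\|_2^2$. A Lorentz transformation followed by a scaling maps $\mathbf x'$ to $(1,0)$, and preserves both $\mathcal L$ and ratios of determinants. At a refresh, the image $(s,x)$ of $\mathbf x^t$ satisfies $s-\|x\|_2\ge1$ and $s+\|x\|_2>e^\vartheta$. Thus $\det\mathbf x^t>e^\vartheta\det\mathbf x'$.

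Since $J^2\le\det\mathbf x^t\le(J+K)^2$, each block is refreshed $\mathcal O(kL)$ times. A refresh costs $\mathcal O(NM)$ times the dimension of the block, and these dimensions add up to at most $S$. ∎

### A.3 Lemma 3

*Case (S).* Every index in the previous epoch is within $2k$ of $t$. Hence
$$
\|z^t-z^{t-1}\|_\infty\le2\eta L+\tfrac12\max_{i<t}\|z^i-z^{i-1}\|_\infty .
$$
By induction, $\|z^t-z^{t-1}\|_\infty\le4\eta L$. It follows that $\xi^t\le e^{8\eta LJ}\xi^{t-j}\le3\xi^{t-j}$ for $1\le j\le J$. Summing over $j$ gives (a).

Part (b) follows from subadditivity and homogeneity of $H$. For (c), note that $\xi^t$ minimizes $\eta\langle G^t,\xi\rangle+\operatorname{Av}_tD(\xi\|\xi^i)$ over $\Delta_S$. By (1) and (2),
$$
\eta\sum_t\langle G^t,\xi^t-\xi\rangle\le2\log S-\sum_t\operatorname{Av}_tH(\xi^t,\xi^i).
$$
This proves (c), because $1/\eta\ge2/\gamma$.

*Case (B).* We have $Q(\xi)\le Q(\xi)+Q(-\xi)=2Q(0)$ and $A^{t-1}\ge JQ(0)$. This gives (a).

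For a unit vector $w$,
$$
1+\langle w,\xi_{(j)}\rangle=\tfrac12\|\tilde\xi_{(j)}+(w,0)\|_2^2 .
$$
The square root of this expression is $2^{-1/2}$-Lipschitz in $\tilde\xi_{(j)}$. Subadditivity of $H$, applied to (7), now gives $H(Q_n(\xi),Q_n(\xi'))\le\kappa_n(\xi,\xi')\le2$. Also $-1\le\omega_n\le0$, and Cauchy–Schwarz gives
$$
|\omega_n(\xi)-\omega_n(\xi')|\le\sqrt{2\kappa_n(\xi,\xi')}. \tag{12}
$$
Together with Jensen's inequality, this proves (b).

We turn to (c). For $h(x)=-\sqrt{1-\|x\|_2^2}$ and $\|x'\|_2<1$, a direct computation gives
$$
h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle=\frac{1-\langle\tilde x,\tilde x'\rangle}{\sqrt{1-\|x'\|_2^2}}\ge\frac12\|\tilde x-\tilde x'\|_2^2 .
$$
By (8), $z^i=\sum_lp^i_l\nabla\omega_l(\xi^i)$. Fix $t$ and $i$, and write $\delta_l=\omega_l(\xi^t)-\omega_l(\xi^i)$ and $\kappa_l=\kappa_l(\xi^t,\xi^i)$. Then
$$
\langle z^i,\xi^t-\xi^i\rangle\le\sum_lp^i_l(\delta_l-\kappa_l)\le\sum_lp^t_l(\delta_l-\kappa_l/4)+11H(p^t,p^i). \tag{13}
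$$
To check the second inequality, let $a=\sqrt{p^t_l}$ and $s=|a-\sqrt{p^i_l}|$. Then $|p^i_l-a^2|\le2as+s^2$ and $p^i_l\ge a^2/2-s^2$. By (12), $2as|\delta_l|\le a^2\kappa_l/4+8s^2$. The remaining terms add up to at most $s^2(|\delta_l|+\kappa_l)\le3s^2$.

Let $F^i=1+\langle z^i,\xi^i-\xi\rangle$. Convexity of the $\omega_l$ gives $F^i\ge0$, and $F^0=1$. By (8),
$$
\frac\gamma8\langle G^t,\xi^t-\xi\rangle=\operatorname{Av}_tF^i-F^t+\operatorname{Av}_t\langle z^i,\xi^t-\xi^i\rangle .
$$
Using (1), (13) and the definition of $d^t$, we obtain
$$
\sum_t\big[\langle G^t,\xi^t-\xi\rangle+\langle p^t,d^t+\kappa^t/\gamma\rangle\big]\le\frac{16}\gamma+\frac{88}\gamma\sum_t\operatorname{Av}_tH(p^t,p^i).
$$
Finally, (1) applied to $-\omega_n(\xi^i)$ gives $\sum_t(\kappa^t_n/\gamma-d^t_n)\le16/\gamma$. Adding the last two inequalities proves (c). ∎

### A.4 Proposition 1

We first collect estimates for a single iteration. Put $x^t=R^tq^{t-1}\in\mathbb R^N$.

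**Lemma 4.** *Under $(\mathrm C_T)$, the following hold for $1\le t\le T$:*

*(a) $|\log R^t_{nm}|\le L$;*

*(b) $\eta\rho^t_m-\gamma^3\le\log(q^t_m/q^{t-1}_m)\le2\gamma^2$, and $q^t\le Y^{t-1}$;*

*(c) $p^t_n\le u^{t-1}_n\exp(C/J-\eta x^t_n)$;*

*(d) both $\eta\zeta^t_n/\gamma$ and $\eta|r^t_n|$ are at most $C/J+C\gamma\eta x^t_n$;*

*(e) $u^t_n\le4$.*

*If also $T<K$ and $\|q^T\|_1\le L/\gamma$, then (a) and (c) hold for $t=T+1$.*

**Proof.** We use induction on $t$.

(a) After division by $J+t-1$, the entries of $A^{t-1}$ lie in $[\tau,1]$ and those of $Y^{t-1}$ lie in $[\tau,K]$. Now use (5). In particular $\|G^t\|_\infty\le L$ in case (S), so Lemma 3 applies.

(b) We have $|\operatorname{Av}_t\log q^i_m-\log q^{t-1}_m|\le\vartheta L\le\gamma^4$, as well as $\eta\le\gamma^4$ and $q^{t-1}\ge\tau$. The two-sided bound follows from Step 3. It implies $q^t\le q^{t-1}+q^{t-2}\le Y^{t-1}$.

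(c) The earlier $u^i_n$ lie in $[\varsigma,4]$, so $\operatorname{Av}_t\log u^i_n\le\log u^{t-1}_n+\vartheta L$. Moreover, $\ell^t_n(y^{t-1})\le1+L+L/\gamma-x^t_n$. Insert these bounds in Step 2. Neither (a) nor (c) uses the bound on $\rho^t$, which proves the last sentence of the lemma.

(d) By (b), $H(q^t_m,q^{t-1}_m)\le C\gamma^4q^{t-1}_m$. For indices in the previous epoch, use $H(q^t_m,q^i_m)\le q^t_m+q^i_m$. This gives
$$
\zeta^t_n\le C\gamma^4x^t_n+\vartheta(R^t\hat q^t)_n .
$$
If $t>k$, then $\hat q^t\le Y^{t-1}/k$, and by (5) the last term is at most $2(J+K)/k^2\le4$. If $t\le k$, then $\hat q^t\le Y^{t-1}/J$, and the last term is at most $2(J+k)/(kJ)\le4$. It remains to note that $|d^t_n|\le C/\gamma$ and
$$
|\ell^t_n(y^t)-\ell^t_n(y^{t-1})|\le2L+C\gamma^2(x^t_n+L/\gamma).
$$

(e) If $\eta x^t_n\le2$, then $\eta|r^t_n|\le1$ and $u^t_n\le e+\varsigma$. Otherwise, (c) and (d) give $u^t_n\le u^{t-1}_n/4+\varsigma$. ∎

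We now prove Proposition 1. With sums over $1\le t\le T$, define three measures of movement,
$$
\Sigma_p=\sum_t\operatorname{Av}_tH(p^t,u^i),\qquad\Sigma_q=\sum_t\operatorname{Av}_tH(q^t,q^i),\qquad\Sigma_\xi=\frac\eta\gamma\sum_t\langle p^t,\kappa^t\rangle,
$$
and three error terms,
$$
E_1=\frac\eta\gamma\sum_t\langle p^t,\zeta^t\rangle,\qquad E_2=\sum_{t,l}p^t_l(\eta r^t_l)^2e^{\eta|r^t_l|},\qquad E_3=\sum_t\operatorname{Av}_tH(p^t,p^i).
$$

*The proximal inequalities.* Let $\pi$ be the $n$-th unit vector. The point $p^t$ minimizes $-\eta\langle\ell^t(y^{t-1}),p\rangle+\operatorname{Av}_tD(p\|u^i)$ over $\{p\ge0:\|p\|_1\le1\}$, so (2) applies with $x=\pi$. Step 5 gives
$$
\eta\langle r^t,\pi-p^t\rangle\le D(\pi\|p^t)-D(\pi\|u^t)+\sum_lp^t_l\big(e^{\eta r^t_l}-1-\eta r^t_l\big)+N\varsigma .
$$
Add these two inequalities and sum over $t$. Use (1), $NK\varsigma\le1$ and $e^s-1-s\le s^2e^{|s|}$. With $g^t=\ell^t(y^t)+\zeta^t/\gamma+d^t$, the result is
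$$
\eta\sum_t\big(g^t_n-\langle p^t,g^t\rangle\big)\le CL+E_2-\Sigma_p. \tag{14}
$$
Step 3 is a proximal step over $\{q\ge\tau\}$. Since $D(q\|q^0)\le L$, inequalities (1) and (2) give
$$
\eta\sum_t\big\langle\|p^t\|_1\mathbf 1-\rho^t,\ q^t-q\big\rangle\le2L-D(q\|q^T)-\Sigma_q. \tag{15}
$$
Observe that
$$
\langle p^t,\ell^t(y^t)-\ell^t(y)\rangle=\langle G^t,\xi^t-\xi\rangle+\langle\|p^t\|_1\mathbf 1-\rho^t,\ q^t-q\rangle .
$$
Add (14), (15) and $\eta$ times Lemma 3(c). The terms containing $d^t$ cancel, and $C\eta/\gamma\le\gamma$. We obtain
$$
\begin{aligned}
&\eta\sum_t\Big[\ell^t_n(y^t)+\frac{\zeta^t_n+\kappa^t_n}\gamma-\langle p^t,\ell^t(y)\rangle\Big]+D(q\|q^T)\\
&\qquad\le CL+E_1+E_2+\gamma E_3-\Sigma_p-\Sigma_q-\Sigma_\xi .
\end{aligned}\tag{16}
$$

*Bound on $E_1$.* We have $\eta\rho^t\le\gamma^2$, $\|q^t\|_1\le2L/\gamma$ and $T\vartheta^2\le1$. The definition of $\zeta^t$ gives
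$$
E_1\le\gamma\Sigma_q+2L. \tag{17}
$$

*Bound on $E_2$.* First consider a pair $(t,l)$ with $\eta x^t_l>2$. Lemma 4(c) gives $p^t_l\le u^{t-1}_l/4$, so $H(p^t_l,u^{t-1}_l)\ge u^{t-1}_l/4$. By Lemma 4(c) and (d), the contribution of this pair is at most
$$
C\gamma^2(\eta x^t_l)^2e^{-\eta x^t_l/2}u^{t-1}_l\le C\gamma^2H(p^t_l,u^{t-1}_l).
$$
Together these pairs contribute at most $C\gamma^2\Sigma_p$.

Now suppose that $\eta x^t_l\le2$. Then $\eta|r^t_l|\le1$ and $\eta\zeta^t_l/\gamma\le1$. For weights $\mu_m\ge0$, Cauchy–Schwarz gives
$$
\Big(\sum_m\mu_m|w_m-w'_m|\Big)^2\le2\sum_m\mu_m(w_m+w'_m)\cdot\sum_m\mu_mH(w_m,w'_m).
$$
Apply this to the three sums that make up $\ell^t_l(y^t)-\ell^t_l(y^{t-1})$. Together with Lemma 3(b) and $1/\gamma\le L$, it gives
$$
(r^t_l)^2\le C\Big[L^2\kappa^t_l+\frac L\gamma H(q^t,q^{t-1})+x^t_l\zeta^t_l+(\zeta^t_l/\gamma)^2\Big].
$$
After multiplication by $\eta^2$, each of the last two terms is at most $\eta\zeta^t_l/\gamma$. Since $\eta L^2=\gamma^4$ and $\eta^2L/\gamma\le\gamma^2$, we conclude that
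$$
E_2\le C\gamma^2(\Sigma_p+\Sigma_q+\Sigma_\xi)+CE_1. \tag{18}
$$

*Bound on $E_3$.* We have $H(p^t,p^i)\le2H(p^t,u^i)+2H(u^i,p^i)$. By Step 5,
$$
H(u^t,p^t)\le2N\varsigma+2\sum_lp^t_l\big(e^{\eta r^t_l/2}-1\big)^2 .
$$
Using (1), $u^0=p^0$ and $(e^{s/2}-1)^2\le s^2e^{|s|}$, we get
$$
E_3\le2\Sigma_p+4E_2+4. \tag{19}
$$

*Conclusion.* By (17)–(19),
$$
E_1+E_2+\gamma E_3\le CL+C\gamma(\Sigma_p+\Sigma_q+\Sigma_\xi).
$$
For small $\gamma$, the right-hand side of (16) is therefore at most $CL$.

Lemmas 3(a) and 4(b) verify the hypotheses of Lemma 1. That lemma, with Lemma 3(b) and $C\le1/\gamma$, gives
$$
\sum_t\Big[\ell^t_n(y^t)+\frac{\zeta^t_n+\kappa^t_n}\gamma\Big]\ge(J+T)f_n(\bar y^T)-J(L+1)-C .
$$
Since $\ell^t\le f$ and $\eta JL\le1$, inequality (9) follows.

Finally, let $\xi$ minimize $\phi(\cdot,\bar p^T)$, with minimum value $v$, and let $q=Q(\xi)^\top\bar p^T$. Let $U=\max_p\phi(\bar\xi^T,p)$. By (3),
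$$
\sum_t\langle p^t,f(y)\rangle=v\sum_t\|p^t\|_1\le(J+T)\max\{0,v\},\qquad\max_nf_n(\bar y^T)\ge U\ge\max\{1,v\}.
$$
Hence (9) yields
$$
\eta(J+T)\big(U-\max\{0,v\}\big)+D(q\|q^T)\le CL,
$$
and both terms on the left are nonnegative. This proves (10). Subadditivity gives $D(q\|q^T)\ge D(1\,\|\,\|q^T\|_1)\ge\|q^T\|_1/2-1$. Thus $\|q^T\|_1\le CL\le L/\gamma$. ∎

### A.5 Proposition 2

Condition $(\mathrm C_0)$ is empty. Suppose that $(\mathrm C_T)$ holds for some $T<K$. Then $\|q^T\|_1\le L/\gamma$, by Proposition 1 if $T\ge1$ and trivially if $T=0$. It remains to bound $\rho^{T+1}$.

Let $1\le t\le T$. By (5) and $Y^t\le2Y^{t-1}$, we have $R^{t+1}\ge R^t/8$. Lemma 4(b) gives $q^t\ge q^{t-1}/2$. Thus $x^{t+1}\ge x^t/16$. Lemma 4(c) and (d) now give
$$
p^{t+1}_n\le(p^t_n+\varsigma)\exp\big(C/J+C\gamma\eta x^t_n-\eta x^{t+1}_n\big)\le e^{C/J}(p^t_n+\varsigma).
$$

Next, let $\max\{1,T+1-J\}\le t\le T+1$. Iterating the last inequality gives $p^{T+1}_n\le C(p^t_n+J\varsigma)$. Lemma 3(a) gives $A^T\le e^3A^{t-1}$, so $R^{T+1}\le CR^t$ by (5). Since $R^t\le2/\tau$ and $NJ\varsigma\le\tau$, we obtain
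$$
\rho^{T+1}_m\le C(\rho^t_m+1). \tag{20}
$$

If $T<J$, take $t=1$ in (20). We have $p^1\le Cp^0$ and $R^1_{nm}\le2Q_{nm}(\xi^0)/q^0_m$, so $\rho^1_m\le C$. Hence $\eta\rho^{T+1}_m\le C\eta\le\gamma^2$.

If $T\ge J$, sum the lower bound of Lemma 4(b) over the last $J$ iterations and use (20):
$$
L\ge\log\frac{q^T_m}{q^{T-J}_m}\ge J\Big(\frac{\eta\rho^{T+1}_m}{C}-\eta-\gamma^3\Big).
$$
Since $L/J=\gamma^3$, this gives $\eta\rho^{T+1}_m\le C\gamma^3\le\gamma^2$. In both cases $(\mathrm C_{T+1})$ holds. ∎

### A.6 Proposition 3

We work with the perturbed family of Section 2.1 and aim at gap $\epsilon/2$.

*The inner maximization.* Fix a channel $W\ge\tau$. Let $q$ be uniform, and put $h_n=D(W_n\|q)\in[0,L]$. Then, for $x\in\Delta_N$,
$$
F(x):=-I(x,W)=D(W^\top x\|q)-h^\top x .
$$
Regard $x\mapsto W^\top x$ as a family of type (S) with one row and $N$ parameters. Run the update rule with $q^t\equiv q$. Run step (6) with $p^t\equiv1$ and with $G^t-h$ in place of $G^t$.

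Lemmas 1–3 apply, since $\|G^t-h\|_\infty\le2L$. By (5), $\zeta^t\le2\vartheta^2$. Lemma 1 and Lemma 3(b) and (c) give, for every $x\in\Delta_N$,
$$
(J+K)F(\bar x^K)\le JF(x^0)+KF(x)+CL/\eta .
$$
Since $F(x^0)-F(x)\le L$, the point $\bar x^K$ maximizes $I(\cdot,W)$ within $CL/(\eta K)\le\epsilon/8$. By Lemma 2, the cost is $\tilde{\mathcal O}(NM/\sqrt\epsilon+(N+M)/\epsilon)$.

*The outer minimization.* In case (S), eliminate one coordinate. If $\mathcal B$ is a single point, the inner maximization already suffices. Otherwise $\mathcal B$ lies in $[-1,1]^d$ with $1\le d\le S$, and contains a ball of radius $1/(2S)$. Run the method of Appendix B with $r=\theta/(2S)$, where $\theta=\epsilon/(16L)$.

Answer a query outside $\mathcal B$ by a half-space containing $\mathcal B$. At a query $\xi^j\in\mathcal B$, compute an $\epsilon/8$-optimal input $p^j$ for $Q(\xi^j)$. Then form, in $\mathcal O(NMS)$ operations, the affine function
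$$
l_j(\xi)=\sum_{n,m}p^j_nQ_{nm}(\xi)\log\frac{Q_{nm}(\xi^j)}{(Q(\xi^j)^\top p^j)_m}.
$$
By (4), $l_j(\xi)\le I(p^j,Q(\xi))$, with equality at $\xi^j$. Also $|l_j|\le L$ on $\mathcal B$. Return the half-space $\{l_j\le l_j(\xi^j)\}$. If $l_j$ is constant, return any half-space with $\xi^j$ on its boundary.

For each $\xi\in\mathcal B$, the set $\xi+\theta(\mathcal B-\xi)\subseteq\mathcal B$ contains a ball of radius $r$. Some point $\xi'$ of this set is therefore cut off, necessarily by a query $\xi^j\in\mathcal B$. Then
$$
l_j(\xi)\ge l_j(\xi')-2\theta L\ge l_j(\xi^j)-\epsilon/8 .
$$
With $v=\min_jl_j(\xi^j)$, this shows that
$$
\min_{\xi\in\mathcal B}\max_jl_j(\xi)\ge v-\epsilon/8. \tag{21}
$$

*Recovering the input distribution.* Let $\Psi(\mu)=\min_{\xi\in\mathcal B}\sum_j\mu_jl_j(\xi)$, where $\mu$ ranges over a simplex of dimension $\tilde{\mathcal O}(S)$. By (21) and the minimax theorem, $\max\Psi\ge v-\epsilon/8$.

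At any $\mu$, a minimizing $\xi$ is found in $\tilde{\mathcal O}(S^2)$ operations. It gives a linear minorant of $-\Psi$ that is exact at $\mu$ and bounded by $L$ in absolute value. Apply the argument for (21) to these minorants. In $\tilde{\mathcal O}(S^4)$ operations it finds $\mu$ with $\Psi(\mu)\ge\max\Psi-\epsilon/8\ge v-\epsilon/4$.

By concavity, $p=\sum_j\mu_jp^j$ satisfies $\min_\xi I(p,Q(\xi))\ge v-\epsilon/4$. The query $\xi^j$ that attains $v$ satisfies $\max_{p'}I(p',Q(\xi^j))\le v+\epsilon/8$. This pair has gap at most $3\epsilon/8$. There are $\tilde{\mathcal O}(S)$ queries, which gives the stated operation count. ∎

## B Algorithm of [20] and its convergence

Appendix A.6 uses the following guarantee for Vaidya's volumetric cutting plane method. It is not needed for Theorem 1 or Corollary 1.

**Theorem 3** (Vaidya [20]). *Let $d\ge1$ and $0<r<1/2$. Suppose that an oracle answers each query point in $\mathbb R^d$ with a closed half-space having that point on its boundary. There is a deterministic algorithm that makes $\mathcal O(d\log(d/r))$ queries, after which the intersection of the returned half-spaces with $[-1,1]^d$ contains no Euclidean ball of radius $r$. Apart from the oracle calls, it uses $d^4\log^{\mathcal O(1)}(2d/r)$ operations.*
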